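# A Globally Convergent Hebbian/Anti-Hebbian Network for Streaming PCA and CCA without Neural Settling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that Hebbian/anti-Hebbian networks learn exact principal and generalized eigenspaces even when their neurons never reach equilibrium. These networks normally run two nested loops: for each input, plasticity is suspended until the recurrent activity has solved a linear system. Published global guarantees assume that this inner loop is exact, and they cover only averaged PCA dynamics. We remove the inner loop, so that activity is never reset, plasticity is always on, and inputs change at a fixed pace. We first give a general formulation of the resulting averaged dynamics and construct a potential function for it. We then analyze the online network itself. For any neuronal leak $\mu>0$, under a sharp condition on the ratio of learning rates, it converges to the leading eigenspace from almost every initial state with probability one. A suitable learning rate gives squared error $O(\log t/t)$ after $t$ samples. If each sample is shown for time $h$, all $k$ components are learned when the $k$-th eigenvalue exceeds an explicit threshold between $2/h$ and $2/h+\mu$, and rank is lost below it. Without leak the threshold is $2/h$, and the success probability tends to one as the initial learning rate decreases.

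## 1 Introduction

In this paper, we study Hebbian/anti-Hebbian networks, a standard model of dimension reduction with local learning rules. Such a network has $k$ neurons, feedforward weights $W$ and inhibitory lateral weights $M$. Its variants perform principal component analysis (PCA) [1, 2], canonical correlation analysis (CCA) and other generalized eigenvalue computations [3, 4]. They share a double loop structure. In the inner loop, the input is held fixed until the neural activity settles at $M^{-1}Wx$. In the outer loop, the synapses are updated with the settled activity.

The inner loop is a recognized weakness of the model [5]. It requires neurons that are much faster than their inputs, and a signal that turns plasticity off during transients. It is also the basis of the theory, since the learning rules are gradients of a min-max objective only at the settled activity. This leaves a basic problem open: *does the network still learn the right subspace if nothing waits for the neurons?* A small learning rate does not reduce this to the settled case. The target activity jumps with every input, so the error of the neurons stays of order one forever.

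We show that the answer is yes, with no bias in the subspace, provided that the presentation time exceeds a sharp finite threshold. Our contributions are as follows:

1. We give a general formulation of the averaged dynamics in terms of one scalar gain function, and construct a strict potential function for it.
2. We prove global convergence of the online network with no settling and no gating of plasticity. The result covers PCA, CCA and general symmetric definite eigenproblems with a positive semidefinite input covariance. It holds pathwise, for temporally dependent streams, and gives the parametric rate up to a logarithm.
3. We determine the exact threshold on the presentation time, and show that our condition on the learning rates cannot be weakened uniformly over inputs.

**Organization:** Section 2 reviews earlier work. Section 3 develops the general formulation and the potential. Section 4 states the network, Section 5 gives the convergence results, and Section 6 concludes. Deferred proofs are in Appendices A–E.

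**Notations:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the spectral norm, and $F^*$ is the conjugate transpose. The divided difference is $\phi[n,n']=(\phi(n)-\phi(n'))/(n-n')$, with $\phi[n,n]=\phi'(n)$. The matrix $M$ is always symmetric. "Null" and "almost every" refer to Lebesgue measure. Constants $C$ may change from line to line.

## 2 Related Works

Symmetric networks with Hebbian feedforward and anti-Hebbian lateral plasticity go back to Földiák [6]. Pehlevan, Hu and Chklovskii [1] derived one from similarity matching, and [7] added a leak that thresholds the eigenvalues. Pehlevan, Sengupta and Chklovskii [2] gave the min-max formulation and determined when its equilibria are linearly stable. The survey [8] noted that no convergence proof was available in the online setting.

Two recent works treat global convergence. Centorrino, Bullo and Russo [9] analyze the offline PCA network with fully separated neural, lateral and feedforward time scales, conditionally on two conjectures. Lipshutz and Lipshutz [10] prove convergence of the averaged PCA dynamics from almost every initialization, for settled neurons and equal learning rates. They name online guarantees and generalized eigenproblems as further directions. Closest to our question, Minden, Pehlevan and Chklovskii [5] avoid settling by changing the objective so that $M$ becomes nearly diagonal, and then approximating its inverse. Their guarantee is local stability of the offline dynamics. We know of no earlier global result for these networks in which the activity does not settle between inputs.

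Carrying the state of a linear solver across outer updates is a known technique, used for streaming generalized eigenvectors [11] and for bilevel optimization [12]. There the linear system changes slowly, whereas our right-hand side changes with every input. Potentials of the form "objective plus a quadratic form in the velocity" are due to Brayton and Moser [13], and were used for excitatory-inhibitory networks in [14]. We also use invariant quadratic cones [15], near-identity averaging [16], the Łojasiewicz length argument [17, 18], and the stable-manifold approach to avoiding saddles [19]. Our boundedness proof extends the trace of the balance identity for $WW^\top-M^2$ in [10].

## 3 A General Formulation of the Averaged Synaptic Dynamics

Let $A\succeq0$ and $B\succ0$ be $d\times d$ matrices, and let $1\le k<d$. Write
$$Av_j=\lambda_jBv_j,\qquad \lambda_1\ge\dots\ge\lambda_d,\qquad v_i^\top Bv_j=\delta_{ij}.$$
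The task is to find the span of the leading $v_j$ from samples $(x_t,B_t)$, where $x_tx_t^\top$ averages to $A$ and $B_t$ averages to $B$. For PCA, $B_t=I$. For CCA, $x_t$ stacks two views and $B_t$ is the block-diagonal part of $x_tx_t^\top$.

Put $z=(W,M)$ with $W\in\mathbb R^{k\times d}$. Fix a leak $\mu\ge0$, and let $N=M+\mu I$ and $\mathcal D=\{z:N\succ0\}$. The classical network runs $\dot y=Wx_t-Ny$ to equilibrium and then applies
$$W\leftarrow W+\eta\,(yx_t^\top-WB_t),\qquad M\leftarrow M+c\eta\,(yy^\top-M).\tag{1}$$
The ratio $c>0$ equals $1/(2\tau)$ in the notation of [2, 10].

Now let the input be a signal $x(s)$, extended by zero to $s<0$. With frozen weights, the activity is
$$Y(z,s)=\int_0^\infty e^{-Nu}\,W\,x(s-u)\,du.\tag{2}$$
Suppose that $x(s)x(s+u)^\top$ has time average $\rho(u)A$, where $\rho(u)=\int e^{\mathrm i\omega u}\pi(d\omega)$ for a symmetric probability measure $\pi$. Averaging (1) with $y=Y$ gives the vector field $X=(X_W,X_M)$ on $\mathcal D$:
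$$X_W=\phi(N)WA-WB,\qquad X_M=c\,(S-M).\tag{3}$$
Here
$$\phi(n)=\int_0^\infty e^{-nu}\rho(u)\,du,\qquad S=\iint_{u,u'\ge0}\rho(u-u')\,e^{-Nu}Ge^{-Nu'}\,du\,du',\qquad G=WAW^\top.$$
Appendix C justifies the averaging. We call $\rho$ *admissible* if $\rho\ge0$ and $\rho\not\equiv1$. When $\mu=0$ we also require $\int_0^\infty e^{\delta u}\rho(u)\,du<\infty$ for some $\delta>0$.

**Lemma 1.** *Let $F_\omega=(N+\mathrm i\omega I)^{-1}W$. Then*
$$\phi(N)W=\int F_\omega\,d\pi,\qquad S=\int F_\omega AF_\omega^*\,d\pi\succeq0,\tag{4}$$
$$NS+SN=\phi(N)G+G\phi(N).\tag{5}$$
*For admissible $\rho$, the gain $\phi$ is analytic at every $n>0$, and also at $n=0$ if $\mu=0$. At these points $\phi>0$, $\phi'<0$ and $(n\phi)'>0$. Moreover $\phi(\infty)=0$. The formulation includes the following cases:*

1. *Settled activity, the excluded limit $\rho\equiv1$: $\phi(n)=1/n$.*
2. *Independent samples held for time $h$: $\rho(u)=(1-|u|/h)_+$ and $\phi(n)=(hn-1+e^{-hn})/(hn^2)$.*
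3. *Exponentially correlated inputs: $\rho(u)=e^{-|u|/h}$ and $\phi(n)=1/(n+1/h)$.*

*Proof.* Equation (4) follows from $\int_0^\infty e^{-\mathrm i\omega u}e^{-Nu}du=(N+\mathrm i\omega I)^{-1}$ and the symmetry of $\pi$. To get (5), integrate
$$(N+\mathrm i\omega I)F_\omega AF_\omega^*+F_\omega AF_\omega^*(N-\mathrm i\omega I)=WAF_\omega^*+F_\omega AW^\top.$$
The gain is the Laplace transform of a bounded, continuous, nonnegative function with $\rho(0)=1$. This gives every stated property except $(n\phi)'>0$. For $n>0$ we have $n\phi(n)=\int n^2/(n^2+\omega^2)\,d\pi$, whose derivative is positive because $\pi$ is not concentrated at zero. At $n=0$ the derivative is $\phi(0)>0$. The three cases follow by integration. ∎

In the rest of the paper $\rho$ is admissible. Equations (3) and (5) give
$$NX_M+X_MN=c\big(X_WW^\top+WX_W^\top+2WBW^\top-2MN\big).\tag{6}$$
So, in $\mathcal D$, the equation $X(z)=0$ is equivalent to
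$$\phi(N)WA=WB,\qquad WBW^\top=MN.\tag{7}$$
We call a solution of (7) with $M\succeq0$ a *rest point*. All our equations are equivariant under the rotations $(W,M)\mapsto(OW,OMO^\top)$ with $O$ orthogonal. Define
$$\lambda_c=1/\phi(\mu),\qquad r=\min\{k,\ \#\{j:\lambda_j>\lambda_c\}\}.$$

**Proposition 2.** *Up to a rotation, the rest points are exactly the following. We have $M=\mathrm{diag}(m_i)$ and $n_i=m_i+\mu$. If $m_i=0$, row $i$ of $W$ is zero. Otherwise it equals $\sqrt{m_in_i}\,\tilde v_i^\top$, where the $\tilde v_i$ are $B$-orthonormal generalized eigenvectors with eigenvalues $1/\phi(n_i)>\lambda_c$.*

This follows by reading (7) row by row in an eigenbasis of $M$. Thus the finite speed of the neurons changes the lengths of the rows, but the rows remain exact eigenvectors. We will assume the gap condition
$$\lambda_{k+1}<\lambda_k\ \text{ if } r=k,\qquad\quad \lambda_{r+1}<\lambda_c\ \text{ if } r<k.\tag{8}$$
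Let $\mathcal O$ be the set of rest points whose row space is $\mathrm{span}(v_1,\dots,v_r)$. Rows with equal eigenvalues have equal $m_i$, so $\mathcal O$ is a single orbit of the rotation group.

We next construct the potential. For $\Delta=(\Delta W,\Delta M)$, define
$$Q(\Delta,\Delta')=\langle\Delta W,\Delta W'\rangle-\frac1{2c}\langle\Delta M,\Delta M'\rangle,\qquad \chi(n,n')=-\phi[n,n']\,\frac{n+n'}{\phi(n)+\phi(n')}.$$
Let $\Psi$ be an antiderivative of $(n-\mu)\chi(n,n)$, and put
$$f(z)=\mathrm{tr}(WBW^\top)-\mathrm{tr}(\phi(N)G)-\mathrm{tr}\,\Psi(N).$$

**Lemma 3.** *For every $z\in\mathcal D$ and every $\Delta$,*
$$Q(\Delta,DX(z)\Delta)\ge-\langle\Delta W,\Delta W B\rangle+\tfrac12\|\Delta M\|^2.\tag{9}$$
*In an eigenbasis of $N$,*
$$\nabla_Wf=-2X_W,\qquad(\nabla_Mf)_{ij}=\tfrac1c\,\chi(n_i,n_j)\,(X_M)_{ij},\qquad 0<\chi<1.\tag{10}$$
*If $c\ge\|B\|_{\rm op}$, then for every compact $\mathcal K\subset\mathcal D$ there are $\gamma,\alpha,C>0$ such that the analytic function $V=f-Q(X,X)/\gamma$ satisfies, on $\mathcal K$,*
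$$\langle\nabla V,X\rangle\le-\alpha\|X\|^2,\qquad\|\nabla V\|\le C\|X\|.\tag{11}$$

*Proof.* Let $\Delta F_\omega$ be the derivative of $F_\omega$ in the direction $\Delta$. It satisfies $(N+\mathrm i\omega I)\Delta F_\omega=\Delta W-\Delta M F_\omega$. By (4), the left side of (9) minus the right side equals
$$\int\mathrm{Re}\,\mathrm{tr}\big((\Delta W-\Delta MF_\omega)^*\Delta F_\omega A\big)\,d\pi=\int\mathrm{tr}\big(\Delta F_\omega^*\,N\,\Delta F_\omega A\big)\,d\pi\ \ge0.$$

The formula for $\nabla_Wf$ is immediate. The divided-difference formula for the derivative of a matrix function gives
$$(\nabla_Mf)_{ij}=-\phi[n_i,n_j]G_{ij}-\chi(n_i,n_i)\,m_i\,\delta_{ij}.$$
By (5), $S_{ij}=G_{ij}(\phi(n_i)+\phi(n_j))/(n_i+n_j)$, so this equals $\chi(n_i,n_j)(S-M)_{ij}$. We have $\chi>0$ because $\phi'<0$. Also,
$$1-\chi(n,n')=\frac{2\,(n\phi)[n,n']}{\phi(n)+\phi(n')}>0.$$

Let $\bar\chi\in(0,1)$ bound $\chi$ on $\mathcal K$, and choose $c<\gamma<c/\bar\chi$. Using (10), and (9) with $\Delta=X$, we get
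$$\langle\nabla V,X\rangle\le-2\Big(1-\frac{\|B\|_{\rm op}}\gamma\Big)\|X_W\|^2-\Big(\frac1\gamma-\frac{\bar\chi}c\Big)\|X_M\|^2.$$
Both brackets are positive. The bound on $\nabla V$ follows from (10) and the boundedness of $DX$ on $\mathcal K$. ∎

For settled activity $\chi\equiv1$, and $X$ is the descent-ascent field of $f$. Unsettled activity breaks this identity. However, it can only weaken the ascent, which is the direction that the proof needs.

Call a zero of $X$ *unstable* if $DX$ has an eigenvalue with positive real part there. The next corollary is proved in Appendix B.

**Corollary 3.1.** *Assume $c\ge\|B\|_{\rm op}$ and (8). If $\mu=0$, assume also $r=k$. Then:*

*(a) Every rest point in $\mathcal D\setminus\mathcal O$ is unstable.*

*(b) At every point of $\mathcal O$, the kernel of $DX$ is the tangent space of $\mathcal O$.*

## 4 The Network without Settling

In this section we state the network that we analyze. It runs the neural equation and the two rules in (1) simultaneously:
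$$\dot y=Wx(s)-Ny,\qquad\dot W=\eta(s)\big(yx(s)^\top-WB(s)\big),\qquad\dot M=c\,\eta(s)\big(yy^\top-M\big).\tag{12}$$
The learning rate is $\eta(s)=a/(s+T_0)$, with $a>0$ and $T_0\ge3$. We always take $M(0)\succ0$. For a sequence of samples, this is Algorithm 1.

> **Algorithm 1: Hebbian/anti-Hebbian learning without settling**
>
> 1. **Input:** initial state $y,W,M$; presentation time $h$; constants $\mu,c,a,T_0$.
> 2. **for** $t=0,1,2,\dots$ **do**
> 3. &emsp;Set $x(s)=x_t$ and $B(s)=B_t$ for $s\in[th,(t+1)h)$.
> 4. &emsp;Run (12) on this interval, starting from the current $(y,W,M)$.
> 5. **end for**

The circuit never needs to know when a new input arrives. Keeping $y$ across inputs also matters for the proof. It makes the activity a time-invariant filter of the input, which is what gives (4) and (9).

## 5 Theoretical Analysis

We now prove convergence of (12). The assumptions concern a single input path and involve no probability.

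**Assumption A (Stream).** The signals $x(s)$ and $B(s)\succeq0$ are bounded and piecewise continuous. There are an admissible $\rho$ and a constant $C_0$ such that, for all $T,u\ge0$,
$$\Big\|\int_0^T\!\big(x(s)x(s+u)^\top-\rho(u)A\big)ds\Big\|\le C_0(1+u)\kappa(T),\qquad\Big\|\int_0^T\!(B(s)-B)\,ds\Big\|\le C_0\kappa(T),\tag{13}$$
where $\kappa(T)=\sqrt{(T+2)\log(T+2)}$.

**Assumption B (Gap).** Condition (8) holds.

**Assumption C (Learning rates).** $c\ge\|B\|_{\rm op}$.

Define the slow time $\theta=\int_0^s\eta=a\log(1+s/T_0)$. *Window $l$* is the interval $l\le\theta\le l+1$. Let $z_l$ be the weights at $\theta=l$, and put
$$T_l=T_0e^{l/a},\qquad\varepsilon_l=\sqrt{\log T_l/T_l}.$$
We first bound the progress made in one window.

**Lemma 4.** *Assume A and C. Let $\mathcal K\subset\mathcal D$ be compact and convex, let $V$ be as in Lemma 3, and let $\mathcal K_0$ be a compact subset of the interior of $\mathcal K$. Suppose that $z\in\mathcal K_0$ and $\|y\|\le\bar y$ throughout window $l$, and that $\varepsilon_l$ is small enough. Then*
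$$V(z_{l+1})\le V(z_l)-\alpha_1\|X(z_l)\|^2+C\varepsilon_l^2,\tag{14}$$
$$\sup_{l\le\theta\le l+1}\|z-z_l\|\le C\big(\|X(z_l)\|+\varepsilon_l\big).\tag{15}$$
*Here $\alpha_1>0$ depends only on $X$ and $\mathcal K$. Neither $C$ nor the required smallness depends on $l$ or $T_0$.*

The proof is in Appendix C.2. It compares $y$ with the filtered signal $Y(z,s)$, and never with the settled value $N^{-1}Wx$. By (14), the potential
$$\Phi_l=V(z_l)+C\sum_{j\ge l}\varepsilon_j^2$$
decreases. Together with a bound on the trajectories and an argument that excludes unstable limits, this gives our main result.

**Theorem 5.** *Let $\mu>0$ and assume A, B and C. For all $a>0$ and $T_0\ge3$, every solution of (12) exists for all time, and $z(s)$ converges to a rest point $z_\infty$. For almost every initial state $(y,W,M)$, we have $z_\infty\in\mathcal O$. In particular, the rows of $W_\infty$ span exactly $\mathrm{span}(v_1,\dots,v_r)$.*

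*Moreover, there is $a_0=a_0(A,B,\rho,\mu,c,k)$ such that, if $a\ge a_0$ and $z_\infty\in\mathcal O$, then*
$$\|z(s)-z_\infty\|^2=O(\log s/s).$$

The proof is in Appendix C. It needs no small initial learning rate and no noise to escape from saddles. Without leak, the neural memory becomes unbounded as $M$ approaches a singular matrix. We treat this case in Appendix D.

**Theorem 6.** *Let $\mu=0$ and $\lambda_k>\lambda_c$, and assume B and C. For almost every $(W(0),M(0))$ the following holds. For every $y(0)$, every $a>0$ and every stream satisfying A, there is $T_*$ such that $z(s)$ converges to a point of $\mathcal O$ whenever $T_0\ge T_*$. The rate in Theorem 5 holds if $a\ge a_0$.*

**Corollary 6.1.** *Run Algorithm 1 on bounded i.i.d. samples with $\mathbb Ex_t=0$, $\mathbb Ex_tx_t^\top=A$, $B_t\succeq0$ and $\mathbb EB_t=B$. Draw the initial state independently from a density, and assume B and C.*

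*(a) If $\mu>0$, then with probability one the weights converge to a point of $\mathcal O$. The threshold is*
$$\lambda_c=\frac{h\mu^2}{h\mu-1+e^{-h\mu}}\in\Big[\frac2h,\ \frac2h+\mu\Big].$$

*(b) If $\mu=0$ and $h\lambda_k>2$, the probability of this convergence tends to one as $T_0\to\infty$.*

*On the event of convergence, the squared error after $t$ samples is $O(\log t/t)$ if $a\ge a_0$.*

The activity need not be close to settled. As $\lambda_r\downarrow\lambda_c$, the corresponding neural decay rate tends to $\mu$, so for small $\mu$ the activity mixes arbitrarily many consecutive samples. For CCA with $k$ at most the dimension of either view, $\lambda_k$ is one plus a canonical correlation. Hence $2/h+\mu<1$ meets the threshold for every data distribution.

Finally, both thresholds are sharp. Part (b) below extends an instability found in [2] for settled activity.

**Proposition 7.** *Consider streams satisfying A, with any $\mu\ge0$.*

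*(a) If $\lambda_k\le\lambda_c$, no solution converges to weights with $M\succ0$.*

*(b) Let $B=I$, $k\ge2$ and $c<1$. Fix $\rho$ and $\lambda_2,\dots,\lambda_d$ with $\lambda_k>\max(\lambda_c,\lambda_{k+1})$. If $\lambda_1$ is large enough, the initial states whose weights converge to a point of $\mathcal O$ form a null set.*

Corollary 6.1 and Proposition 7 are proved in Appendix E.

## 6 Conclusion

We showed that Hebbian/anti-Hebbian networks need neither settled neurons nor gated plasticity. A finite presentation time imposes a sharp eigenvalue threshold and causes no bias in the subspace learned above it. The analysis has three limits. The constants $a_0$, $T_*$ and the constant in the rate are not explicit. Without leak we prove probability tending to one, rather than probability one. All input directions must share one temporal correlation function, as they do for independent samples.

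## Appendix A: Preliminary Results

**Proposition 8** (Łojasiewicz [17], with a finite cover). *Let $F$ be real analytic near a compact set on which it equals a constant $F_0$. Then there are $\nu\in[\frac12,1)$ and $C$ such that $|F-F_0|^\nu\le C\|\nabla F\|$ on a neighborhood of that set.*

**Proposition 9.** *Let $L$ be a linear map of a Euclidean space. Let $E^u$ be the spectral subspace for its eigenvalues of modulus greater than one, and let $E^{cs}$ be the complementary spectral subspace. Let $\psi$ be a linear functional that vanishes on $E^{cs}$. For every $\delta>0$ there is $\delta'>0$ with the following property. Every bounded sequence with $\|\Delta_{l+1}-L\Delta_l\|\le\delta'\|\Delta_l\|$ for all $l\ge0$ satisfies $|\psi(\Delta_0)|\le\delta\|\Delta_0\|$.*

*Proof.* Choose $\epsilon>0$ and norms such that $|L\Delta|\ge(1+3\epsilon)|\Delta|$ on $E^u$ and $|L\Delta|\le(1+\epsilon/2)|\Delta|$ on $E^{cs}$. Scale the second norm down until $|\Delta^u|\le|\Delta^{cs}|$ implies $|\psi(\Delta)|\le\delta\|\Delta\|$. Put $|\Delta|=\max(|\Delta^u|,|\Delta^{cs}|)$, and choose $\delta'$ so that $|\Delta_{l+1}-L\Delta_l|\le\epsilon|\Delta_l|$. If $|\Delta_l^u|>|\Delta_l^{cs}|$, then
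$$|\Delta^u_{l+1}|\ge(1+2\epsilon)|\Delta^u_l|>(1+\tfrac32\epsilon)|\Delta^u_l|\ge|\Delta^{cs}_{l+1}|.$$
So $|\Delta_0^u|>|\Delta_0^{cs}|$ would make the sequence unbounded. ∎

**Proposition 10.** *Let $\psi$ be a linear functional of norm one, and let $\delta<1$. If every difference $\Delta$ of two points of a set satisfies $|\psi(\Delta)|\le\delta\|\Delta\|$, then the set is null.*

*Proof.* Its closure has the same property, so it meets each line orthogonal to $\ker\psi$ at most once. Apply Fubini's theorem. ∎

## Appendix B: Proof for Corollary 3.1

Let $z_*\in\mathcal D$ be a rest point, in the form given by Proposition 2. Take $V$ for a compact neighborhood of $z_*$, and put $J=DX(z_*)$ and $H=\nabla^2V(z_*)$. Expanding (11) at $z_*$ gives
$$\langle H\Delta,J\Delta\rangle\le-\alpha\|J\Delta\|^2,\qquad\|H\Delta\|\le C\|J\Delta\|.\tag{16}$$
Hence $\ker H=\ker J$. Since $H$ is symmetric, it follows that $|\langle H\Delta,\Delta\rangle|\le C\|J\Delta\|^2$. Therefore $q(\theta)=\langle He^{J\theta}\Delta,e^{J\theta}\Delta\rangle$ satisfies $q'\le-|q|/C$. If $q(0)<0$, then $|q|$ grows exponentially. So **a negative direction of $H$ makes $z_*$ unstable.**

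**Part (a).** Extend the $\tilde v_i$ to a $B$-orthonormal eigenbasis. There are at most $r$ nonzero rows, and by (8) exactly $r$ basis vectors span the leading space. Since $z_*\notin\mathcal O$, one of these $r$ vectors is used by no row. Call it $v$, with eigenvalue $\lambda\ge\lambda_r$. Fewer than $k$ rows use leading vectors, so some row $i$ is zero or has eigenvalue at most $\lambda_{r+1}$. In both cases $\lambda\phi(n_i)>1$.

Take $\Delta=(e_iv^\top,0)$. Since $WAv=\lambda WBv=0$, the derivative of $G$ in this direction vanishes. So the $M$-component of $J\Delta$ is zero, and $Q(J\Delta,J\Delta)\ge0$. Thus
$$\langle H\Delta,\Delta\rangle=2\big(1-\lambda\phi(n_i)\big)-\tfrac2\gamma\,Q(J\Delta,J\Delta)<0.$$

**Part (b).** By (6), $\ker J$ is the solution space of the linearization of (7). Express the rows of $W$ in the basis $v_1,\dots,v_d$, so that in (7) we may take $B=I$ and $A=\mathrm{diag}(\lambda_j)$. After a rotation, $W$ is rectangular diagonal with entries $w_j=\sqrt{m_jn_j}$, which are positive exactly for $j\le r$. Let $\xi_{ij}$ and $b_{ij}$ be the entries of $\Delta W$ and $\Delta M$.

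For $j>r$, the first equation gives $(\lambda_j\phi(n_i)-1)\xi_{ij}=0$. So $\xi_{ij}=0$ by (8).

For $j\le r$ we have $\lambda_j\phi(n_j)=1$. Dividing the first equation by $\lambda_j\phi[n_i,n_j]\ne0$ gives $(m_i-m_j)\xi_{ij}+w_jb_{ij}=0$. Putting $\Omega_{ij}=\xi_{ij}/w_j$, we get $b_{ij}=\Omega_{ij}(m_j-m_i)$.

The second equation reads
$$w_j\xi_{ij}+w_i\xi_{ji}=(m_i+m_j+\mu)\,b_{ij}.$$
For $i,j\le r$, its right side equals $(w_j^2-w_i^2)\Omega_{ij}$, so $\Omega_{ji}=-\Omega_{ij}$. The case $i,j>r$ occurs only if $\mu>0$, and gives $b_{ij}=0$.

Extend $\Omega$ to a skew-symmetric $k\times k$ matrix. Then $\Delta=(\Omega W,\Omega M-M\Omega)$, which is tangent to $\mathcal O$. Conversely, tangent vectors lie in $\ker J$ because $X=0$ on $\mathcal O$. ∎

The orbit $\mathcal O$ is a compact manifold on which $V$ is constant and $\nabla V=0$. So (b) and Taylor's formula give, near $\mathcal O$,
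$$\mathrm{dist}(z,\mathcal O)\le C_1\|X(z)\|,\qquad|V(z)-V(\mathcal O)|\le C_1\|X(z)\|^2.\tag{17}$$

## Appendix C: Proof for Theorem 5 and the Lemmas

A prime on a trajectory denotes $d/d\theta$. We use the following elementary facts, in which $C$ depends only on $a$:

- $\dot\eta=-\eta^2/a$.
- On window $l$, we have $\int\eta\,ds=1$ and $\eta(s)\le\eta(s)\kappa(s)\le C\varepsilon_l$.
- For $j\ge0$, we have $e^{-j/a}\le\varepsilon_{l+j}^2/\varepsilon_l^2\le(1+j/a)e^{-j/a}$.

### C.1 Boundedness

**Lemma 11.** *Assume A. For any $\mu\ge0$ and $c>0$, every solution of (12) exists for all time, keeps $M\succ0$, and has bounded weights.*

*Proof.* The equation for $M$ gives $M\succeq e^{-c\theta}M(0)$.

Consider the homogeneous equation $w'=-B(s)w$, along which $\|w\|$ is nonincreasing. Integration by parts and (13) bound the integral of $\eta\,w^\top(B(s)-B)w$ over window $l$ by $C\varepsilon_l\|w_l\|^2$. Hence
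$$(1+2\lambda_{\min}(B))\,\|w_{l+1}\|^2\le(1+C\varepsilon_l)\,\|w_l\|^2.$$
Since $\varepsilon_l\to0$, the transition matrices decay exponentially in slow time, at some rate $\beta>0$. Variation of constants and the Cauchy–Schwarz inequality give
$$\|W(\theta)\|^2\le C+C\int_0^\theta e^{-\beta(\theta-\vartheta)}\|y(\vartheta)\|^2d\vartheta\le C+C\sup_{[0,\theta]}\|M\|.$$
The second step substitutes $\|y\|^2=\mathrm{tr}\,M+\mathrm{tr}\,M'/c$ and integrates by parts.

Next let $U=\eta\|y\|^2+\|M\|^2/c-\|W\|^2$. In its derivative the terms $y^\top Wx$ and $y^\top My$ cancel, leaving
$$U'=-(\eta/a+2\mu)\|y\|^2-2\|M\|^2+2\langle W,WB(s)\rangle\le-\min(1/a,2c)\,U+C\|W\|^2.$$
Therefore
$$\eta\|y\|^2+\|M\|^2/c\le C+C\sup_{[0,\theta]}\|W\|^2\le C+C\sup_{[0,\theta]}\|M\|.$$
Taking suprema bounds $M$, and then $W$ and $\eta\|y\|^2$. This also excludes blow-up in finite time. ∎

While $z$ lies in a compact set with $N\succeq n_0I\succ0$, the activity satisfies $\frac{d}{ds}\|y\|\le C-n_0\|y\|$. So it remains bounded there.

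### C.2 Averaging and Proof for Lemma 4

Fix a compact convex $\mathcal K\subset\mathcal D$, on which $N\succeq n_0I$, and a bound on $\|y\|$. Write the synaptic equations as $\dot z=\eta\,g(z,y,s)$, and define
$$R(z,T)=\int_0^T\big(g(z,Y(z,s),s)-X(z)\big)\,ds.$$
Shifting the time variable in (13) gives, for $u,u'\ge0$,
$$\Big\|\int_0^T\big(x(s-u)x(s-u')^\top-\rho(u-u')A\big)\,ds\Big\|\le C(1+u+u')\,\kappa(T).$$
The kernel $e^{-Nu}W$ and its first two derivatives in $z$ are bounded by $C(1+u)^2e^{-n_0u}$. Inserting (2) into $R$, we obtain, on $\mathcal K$,
$$\|D_z^jY\|\le C,\qquad\|D_z^jR(z,T)\|\le C\kappa(T),\qquad j=0,1,2.\tag{18}$$

Put $\zeta=y-Y(z,s)$. Since $\partial_sY=Wx-NY$, direct differentiation gives the exact identities
$$\dot\zeta=-N\zeta-\eta\,(D_zY)\,g,\tag{19}$$
$$\frac d{ds}\big(z-\eta R(z,s)\big)=\eta X(z)+\eta E_1+\eta^2E_2,\tag{20}$$
where
$$E_1=\big(\zeta x^\top,\ c(\zeta Y^\top+Y\zeta^\top+\zeta\zeta^\top)\big),\qquad E_2=R/a-(D_zR)\,g.$$

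Let window $l$ start at time $s_l$. By (19), $\|\zeta(s)\|\le Ce^{-n_0(s-s_l)}+C\varepsilon_l$ on this window. Hence $\int\eta\|E_1\|\,ds\le C\varepsilon_l$. By (18), the terms $\eta R$ and $\int\eta^2E_2\,ds$ are also $O(\varepsilon_l)$. So, up to the first exit from $\mathcal K$,
$$\Big\|z(\theta)-z_l-\int_l^\theta X(z)\,d\vartheta\Big\|\le C\varepsilon_l,\qquad l\le\theta\le l+1.\tag{21}$$
This uses only Assumption A.

*Proof of Lemma 4.* Inequality (15) follows from (21) and Gronwall's inequality.

Put $I_l^2=\int_l^{l+1}\|X(z)\|^2d\theta$, and let $L_X$ be the Lipschitz constant of $X$ on $\mathcal K$. By (21), the oscillation of $z$ on the window is at most $I_l+C\varepsilon_l$. So, throughout the window,
$$\|X(z)\|\le(1+L_X)I_l+C\varepsilon_l.\tag{22}$$
The curve $\tilde z(\theta)=z_l+\int_l^\theta X(z)\,d\vartheta$ stays within $C\varepsilon_l$ of $z(\theta)$, so it lies in $\mathcal K$. By (11),
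$$\frac d{d\theta}V(\tilde z)=\langle\nabla V(\tilde z),X(z)\rangle\le-\alpha\|X(z)\|^2+C\varepsilon_l\|X(z)\|.$$
By (11) and (22), we also have $|V(z_{l+1})-V(\tilde z(l+1))|\le C\varepsilon_l(I_l+\varepsilon_l)$. Young's inequality now gives
$$V(z_{l+1})\le V(z_l)-\tfrac\alpha2I_l^2+C\varepsilon_l^2.$$
Using (22) once more yields (14) with $\alpha_1=\alpha/(4(1+L_X)^2)$. ∎

### C.3 Convergence and Rate

**Lemma 12.** *Assume A and the hypotheses of Corollary 3.1. If $z(s)$ stays in a compact subset of $\mathcal D$, then it converges to a rest point. If that point lies in $\mathcal O$ and $a\ge a_0$, the rate in Theorem 5 holds.*

*Proof.* Put $\Gamma_l=\|X(z_l)\|+\varepsilon_l$. Taking the constant in $\Phi_l$ large enough, (14) gives $\Phi_{l+1}\le\Phi_l-\Gamma_l^2/C$ for large $l$. So $\Phi_l$ decreases to a limit $\Phi_\infty$, and $\Gamma_l\to0$. Every limit point of $(z_l)$ is therefore a rest point at which $V=\Phi_\infty$.

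Apply Proposition 8 to $V$ on the set of limit points. Together with (11) and $\sum_{j\ge l}\varepsilon_j^2\le C\varepsilon_l^2$, it gives $(\Phi_l-\Phi_\infty)^\nu\le C\Gamma_l$ for large $l$. By concavity,
$$(\Phi_l-\Phi_\infty)^{1-\nu}-(\Phi_{l+1}-\Phi_\infty)^{1-\nu}\ge\frac{(1-\nu)\,\Gamma_l^2}{C\,(\Phi_l-\Phi_\infty)^\nu}\ge\frac{\Gamma_l}{C}.$$
Thus $\sum_l\Gamma_l<\infty$, and (15) gives convergence.

Now suppose that the limit lies in $\mathcal O$. Choose $\mathcal K$ and $V$ anew, for a fixed neighborhood of $\mathcal O$. Then $\alpha_1$ and $C_1$ depend only on $(A,B,\rho,\mu,c,k)$. Put
$$\beta=\min(\alpha_1/C_1,\tfrac12),\qquad a_0=1/\beta,\qquad D_l=V(z_l)-V(\mathcal O).$$
By (14) and (17), the positive parts satisfy $D_{l+1}^+\le(1-\beta)D_l^++C\varepsilon_l^2$ for large $l$. If $a\ge a_0$, then $1-\beta<e^{-1/a}$, so $D_l^+=O(\varepsilon_l^2)$. Summing (14) from $l$ to infinity gives $D_l\ge-C\varepsilon_l^2$. Hence (14) implies $\|X(z_l)\|=O(\varepsilon_l)$.

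By (15), on window $l$ we have $\|z-z_\infty\|\le C\sum_{j\ge l}\varepsilon_j=O(\varepsilon_l)$. Since $s+T_0$ is comparable to $T_l$ there, this is the stated rate. ∎

### C.4 Unstable Limits

**Lemma 13.** *Assume A. For any $\mu\ge0$ and $c>0$, the initial states whose weights converge to an unstable zero of $X$ in $\mathcal D$ form a null set.*

*Proof.* Fix such a zero $z_*$, and put $J=DX(z_*)$. For small $\varrho>0$, let $\Sigma_{l_0}$ be the set of states $(z,\zeta)$ at slow time $l_0$ whose solutions satisfy $\|z-z_*\|\le\varrho$ and $\|\zeta\|\le\varrho$ from then on. Take $l_0$ large enough that $\varepsilon_{l_0}\le\varrho$. The constants below do not depend on $\varrho$.

Compare two such solutions on a window $l\ge l_0$. Write $\Delta_l=(\Delta z_l,\Delta\zeta_l)$ for their difference at its start, and let $D$ be the supremum of $\|\Delta z\|$ on the window. By (18) and (19),
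$$\tfrac d{ds}\|\Delta\zeta\|\le-\tfrac{n_0}2\|\Delta\zeta\|+C\varrho\|\Delta z\|.$$
The window has length proportional to $T_l$, so
$$\|\Delta\zeta_{l+1}\|+\int\eta\|\Delta\zeta\|\,ds\le C\varrho\,(\|\Delta\zeta_l\|+D).$$

Now subtract the two copies of (20). The terms satisfy:

- $\|\Delta X-J\Delta z\|\le C\varrho D$ and $\eta\|\Delta R\|\le C\varrho D$;
- $\|\Delta E_1\|\le C\|\Delta\zeta\|+C\varrho D$;
- $\eta\|\Delta E_2\|\le C\varrho\,(D+\|\Delta\zeta\|)$.

Gronwall's inequality gives
$$\|\Delta z(\theta)-e^{J(\theta-l)}\Delta z_l\|\le C\varrho\,(\|\Delta\zeta_l\|+D).$$
For small $\varrho$ this implies $D\le C\|\Delta_l\|$. Therefore
$$\|\Delta_{l+1}-L\Delta_l\|\le C\varrho\|\Delta_l\|,\qquad L=\mathrm{diag}(e^J,0).$$
The map $L$ has an eigenvalue of modulus greater than one. By Propositions 9 and 10, there is $\varrho=\varrho(z_*)$ such that $\Sigma_{l_0}$ is null for all large $l_0$. The map from the initial state to $(z,\zeta)$ at slow time $l_0$ is a diffeomorphism onto its image. So the preimage of $\Sigma_{l_0}$ is null.

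Cover the unstable zeros by countably many open balls with centers $z_*$ and radii $\varrho(z_*)/2$. If $z(s)$ converges in $\mathcal D$, then $\zeta\to0$ by (19). So every solution with an unstable limit starts in one of countably many null sets. ∎

### C.5 Proof for Theorem 5

By Lemma 11 the weights are bounded, and $N\succeq\mu I$. So Lemma 12 gives convergence to a rest point, and the rate. By Corollary 3.1(a) and Lemma 13, the limit lies in $\mathcal O$ for almost every initial state. ∎

## Appendix D: Proof for Theorem 6

Here $N=M$. We first study the averaged flow $z'=X(z)$, including its singular limits. We then transfer the result to (12).

### D.1 The Averaged Flow Converges

By (4) and (5),
$$S\succeq0,\qquad\|\phi(M)WA\|^2\le\|A\|_{\rm op}\,\mathrm{tr}\,S,\qquad\mathrm{tr}(MS)=\mathrm{tr}(\phi(M)G).$$
So the proof of Lemma 11 applies, with $\mathrm{tr}\,S$ in place of $\|y\|^2$ and with $U=\|M\|^2/c-\|W\|^2$. Every averaged trajectory is therefore global and bounded, with $M\succ0$.

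The function $f$ is analytic on a neighborhood of $\{M\succeq0\}$. The function $\chi$ is continuous and less than one on $[0,\infty)^2$. So the first inequality in (11) holds along the whole trajectory, for fixed $\gamma$ and $\alpha$. Moreover,
$$\|\nabla f\|\le C\|X\|,\qquad|V-f|\le C\|X\|^2,\qquad V\ge f-\|X_W\|^2/\gamma\ge-C.$$
Thus $V$ decreases to a limit $V_\infty$, and $\int\|X\|^2d\theta<\infty$. The oscillation of $z$ on unit intervals tends to zero. So each limit point is approached along times at which $X\to0$. It satisfies $f=V_\infty$, and by (6) it is a rest point.

Proposition 8 applied to $f$ gives $(V-V_\infty)^\nu\le C\|X\|$ at all late times when $\|X\|\le1$. The same bound is trivial when $\|X\|>1$. Hence $-\frac d{d\theta}(V-V_\infty)^{1-\nu}\ge\|X\|/C$, unless the trajectory is stationary. The trajectory has finite length and converges to a rest point.

### D.2 Almost Every Averaged Trajectory Converges to $\mathcal O$

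A rest point outside $\mathcal O$ with $M\succ0$ is unstable. Propositions 9 and 10 with $L=e^J$, followed by a countable cover, show that such limits are reached from a null set. It remains to treat rest points $z_*$ with singular $M_*$, where $X$ is not smooth.

**An invariant cone.** Consider two averaged trajectories with the same $M(0)$. Integrating (9) along the segment between them, and using Assumption C, gives $Q(\Delta z,\Delta z)'\ge-2c\,Q(\Delta z,\Delta z)$. So $Q(\Delta z,\Delta z)\ge e^{-2c\theta}\|\Delta W(0)\|^2$, and therefore
$$\|\Delta M\|^2\le2c\|\Delta W\|^2,\qquad\|\Delta W(0)\|\le e^{c\theta}\|\Delta W(\theta)\|.\tag{23}$$

**Linearization.** Put $z_*$ in the form of Proposition 2, and let $Z(z)=(W,M^2)$. By (5), along the flow,
$$Z'=\Xi(z):=\Big(\phi(M)WA-WB,\ \ c\big(\phi(M)G+G\phi(M)-2M^2\big)\Big).$$
The map $\Xi$ is smooth at $z_*$. It is a polynomial in $W$, $M^2$ and $\phi(M)W$.

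The kernel of $DZ(z_*)$ consists of the perturbations of $M$ supported on the block where $m_i=m_j=0$. These do not change $\phi(M)W$ to first order, because the corresponding rows of $W_*$ vanish. So $D\Xi(z_*)=\tilde J\,DZ(z_*)$ for a linear map $\tilde J$, which we define to be zero on that block. For two trajectories satisfying (23) and lying within $\varrho$ of $z_*$, it follows that
$$\|\Delta Z'-\tilde J\Delta Z\|\le C\varrho\|\Delta z\|\le C\varrho\|\Delta Z\|.\tag{24}$$

**An unstable left eigenvector.** Fix $i$ with $m_i=0$, and let $j$ range over the indices with $m_j>0$. Write $\phi_0=\phi(0)$ and $\phi_j=\phi(m_j)$. For a perturbation of $Z$, let $\xi^\top$ be row $i$ of its first component, and let $m_jb_j$ be entry $(i,j)$ of its second component. Row $j$ of $W_*$ is $m_j\tilde v_j^\top$, and $G$ is diagonal with $G_{jj}=m_j^2/\phi_j$. So the corresponding rows of $\tilde J$ are
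$$\xi'=(\phi_0A-B)\xi-\sum_j(\phi_0-\phi_j)\,b_j\,A\tilde v_j,\qquad b_j'=c(\phi_0+\phi_j)\,\tilde v_j^\top A\xi-c\Big(1+\frac{\phi_0}{\phi_j}\Big)b_j.$$
The functional $\psi=p^\top\xi+\sum_j\beta_jb_j$ is a left eigenvector with eigenvalue $\sigma$ if
$$\sigma p=(\phi_0A-B)p+c\sum_j(\phi_0+\phi_j)\beta_jA\tilde v_j,\qquad\sigma\beta_j=-(\phi_0-\phi_j)\,\tilde v_j^\top Ap-c\Big(1+\frac{\phi_0}{\phi_j}\Big)\beta_j.\tag{25}$$
Eliminating $\beta$ gives $\sigma p=P(\sigma)p$, where
$$P(\sigma)=\phi_0A-B-\sum_j\frac{c\,(\phi_0^2-\phi_j^2)}{\sigma+c+c\phi_0/\phi_j}\,A\tilde v_j\tilde v_j^\top A.$$
This symmetric matrix is continuous and bounded for $\sigma\ge0$. As in Appendix B, there is an unused eigenvector $v$ with eigenvalue $\lambda\ge\lambda_k$. It satisfies $v^\top P(\sigma)v=\phi_0\lambda-1>0$. By the intermediate value theorem, $\lambda_{\max}(P(\sigma))=\sigma$ for some $\sigma>0$. Take a corresponding unit eigenvector $p$.

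**The eigenvector is transverse to the cone.** Put $q=p+c\sum_j\beta_j\tilde v_j$. Multiply the equations in (25) by $p^\top$ and $-c\beta_j$ respectively, and add them. After rearranging,
$$(\sigma+c)\big(1-c\|\beta\|^2\big)=\phi_0\,q^\top Aq+p^\top(cI-B)p\ \ge0.$$
Equality would force $Aq=0$, and hence $\tilde v_j^\top Ap=-c\beta_j/\phi_j$. Then (25) would give $(\sigma+2c)\beta_j=0$, contradicting $c\|\beta\|^2=1$. Therefore $\sqrt c\,\|\beta\|<1$.

**Conclusion.** Fix $M(0)$, and consider the trajectories that stay within $\varrho$ of $z_*$ from time $l$ on. Let $\delta>0$. For small $\varrho$, (24) and Proposition 9 with $L=e^{\tilde J}$ show that any two of them satisfy $|\psi(\Delta Z)|\le\delta\|\Delta Z\|$ at time $l$. We have $b_j=\Delta M_{ij}+O(\varrho\|\Delta z\|)$. By symmetry of $\Delta M$ and (23), $\sum_j\Delta M_{ij}^2\le c\|\Delta W\|^2$. Hence
$$|e_i^\top\Delta W\,p|\le\big(\sqrt c\,\|\beta\|+C\delta+C\varrho\big)\|\Delta W\|.$$
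Choose $\delta$ and $\varrho$ so that the bracket is less than one. By Proposition 10, the possible values of $W(l)$ form a null set. By (23), $W(0)$ is a Lipschitz function of $W(l)$, so the possible values of $W(0)$ also form a null set. Fubini's theorem over $M(0)$, a union over $l$, and a countable cover of the singular rest points finish this step.

### D.3 Transfer to the Online Network

Fix an initial value whose averaged trajectory $\bar z$ converges to a point of $\mathcal O$. Choose $\mathcal K_0$ and $\mathcal K$ as in Lemma 4, with this trajectory and $\mathcal O$ in the interior of $\mathcal K_0$.

The Hessian of $V$ is positive semidefinite on $\mathcal O$. Otherwise, by Appendix B and rotation invariance, every point of $\mathcal O$ would be unstable. It would then be reached from a null set, contradicting D.1 and D.2. By (16) and Corollary 3.1(b), the kernel of the Hessian is the tangent space of $\mathcal O$. So, on a neighborhood $\mathcal U\subset\mathcal K_0$ of $\mathcal O$,
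$$V(z)-V(\mathcal O)\ge\mathrm{dist}(z,\mathcal O)^2/C_2.\tag{26}$$
We take $\mathcal U$ small enough that (17) holds as well.

As $T_0\to\infty$, both $\sup_l\varepsilon_l$ and $\sum_l\varepsilon_l^2$ tend to zero, while the constants in (14) and (21) stay fixed. By (21) and Gronwall's inequality, there is $\varrho>0$ such that, for large $T_0$, a window that starts within $\varrho$ of $\mathcal O$ stays in $\mathcal U$.

Choose $l_0$ such that
$$\mathrm{dist}(\bar z(l_0),\mathcal O)<\varrho,\qquad V(\bar z(l_0))-V(\mathcal O)<\varrho^2/(2C_2).$$
By (21), $z\to\bar z$ uniformly on $0\le\theta\le l_0$ as $T_0\to\infty$. So $z_{l_0}$ satisfies the same two inequalities for large $T_0$.

Suppose that $z_{l_0},\dots,z_l$ lie within $\varrho$ of $\mathcal O$. Then $z_{l+1}\in\mathcal U$. For large $T_0$, summing (14) gives
$$V(z_{l+1})-V(\mathcal O)\le\varrho^2/(2C_2)+C\sum_j\varepsilon_j^2\le\varrho^2/C_2.$$
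By (26), $z_{l+1}$ also lies within $\varrho$ of $\mathcal O$. By induction, the solution stays in $\mathcal U$. Lemma 12 gives convergence to a rest point, (17) places that point in $\mathcal O$, and Lemma 12 gives the rate. ∎

## Appendix E: Proof for Corollary 6.1 and Proposition 7

*Proof of Corollary 6.1.* We verify Assumption A with $\rho(u)=(1-|u|/h)_+$. This is the characteristic function of the Fejér distribution, and it is admissible.

For each lag $j\ge0$, the sums
$$\Sigma_{m,j}=\sum_{t<m}\big(x_tx_{t+j}^\top-\mathbf 1_{j=0}A\big)$$
form a martingale in $m$ with uniformly bounded increments. For large $C$, Azuma's inequality gives
$$\mathbb P\big(\|\Sigma_{m,j}\|>C(1+j)\kappa(m)\big)\le2d^2(m+2)^{-3(1+j)^2}.$$
This is summable over $m$ and $j$. By the Borel–Cantelli lemma, almost surely $\|\Sigma_{m,j}\|\le C'(1+j)\kappa(m)$ for all $m$ and $j$, with a random constant $C'$. The same argument applies to $\sum_{t<m}(B_t-B)$.

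For $u=(j+\vartheta)h$ with $0\le\vartheta<1$, and $T=mh$, the first integral in (13) equals
$$h\big((1-\vartheta)\Sigma_{m,j}+\vartheta\Sigma_{m,j+1}\big).$$
An incomplete presentation contributes $O(1)$. So Assumption A holds almost surely.

Part (a) now follows from Theorem 5 and Fubini's theorem. Part (b) follows from Theorem 6 and dominated convergence. For the bounds on $\lambda_c$, the lower bound is $\phi(\mu)\le\phi(0)=h/2$. With $w=h\mu$, the upper bound is equivalent to $w-2+(w+2)e^{-w}\ge0$. This expression vanishes at zero and has derivative $1-(1+w)e^{-w}\ge0$. ∎

*Proof of Proposition 7.* (a) If $z(s)$ converges to a point with $M\succ0$, then (21) shows that $X$ vanishes there. By Proposition 2, at least $k$ eigenvalues then exceed $\lambda_c$.

(b) Diagonalize $A$, and take the diagonal point of $\mathcal O$. The perturbations supported on $W_{12}$, $W_{21}$ and $M_{12}=M_{21}$ form a subspace that is invariant under $DX$. Differentiating (3) and (5) shows that the trace of $DX$ on this subspace is
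$$\frac{\lambda_1}{\lambda_2}+\frac{\lambda_2}{\lambda_1}-2-c+c\,\frac{\phi[n_1,n_2]\,(\lambda_1m_1n_1+\lambda_2m_2n_2)-m_1-m_2}{n_1+n_2}.$$
As $\lambda_1\to\infty$, we have $n_1\to\infty$ and $\phi[n_1,n_2]\sim-1/(\lambda_2n_1)$. So the trace equals $(1-c+o(1))\lambda_1/\lambda_2$, which is positive for large $\lambda_1$. Every point of $\mathcal O$ is then unstable, and Lemma 13 applies. ∎
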